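\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sign}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Learning without a Margin under an Arbitrary Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperplanes can be learned with no margin and no dependence on the dimension when the data resemble documents, in which the $i^{th}$ keyword appears with a probability that decays as a power of $i$. In this paper, we ask which other distributions allow this, and at what rate. We attach to every distribution on a separable Hilbert space a sequence of effective keyword frequencies $p_1\ge p_2\ge\cdots$ and a residual mass $p_\infty$, read off from the measures of subspaces. Up to absolute constants, the minimax excess risk with $\ell$ noisy labels is $p_\infty+\sum_i\min(p_i,\sqrt{p_i/\ell})$ for every distribution, and the minimax risk with $\ell$ noise-free labels is $p_\infty+\sum_i\min(p_i,1/\ell)$ for every distribution without atoms. The lower bounds hold for learners that know the distribution, and the upper bounds are attained by learners that do not. It follows that hyperplanes are learnable precisely when the data are sparse in some basis. Our main tool is a bound on how well a hyperplane through random data points can be located. It shows that the $\Omega(d/\epsilon)$ sample complexity lower bound, known for the uniform and for log-concave distributions, holds for every density on $\R^d$.
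\end{abstract}

\section{Introduction}

A distribution-dependent learning bound identifies a feature of the data that makes classification easier than the dimension suggests. It leaves open whether some other feature, or some algorithm tailored to the data, could do better. The lower bounds of VC theory do not settle this, since they are proved on a distribution built for the purpose. In this paper, we prove lower bounds for ordinary hyperplane classifiers on whatever distribution is given, and we match them with standard algorithms. We assume no moments, no smoothness and no independence of the features, and the data may be infinite-dimensional.

\subsection{Overview of the problem}

Mahoney and Narayanan~\cite{MN} used the annealed entropy to obtain dimension-independent bounds for heavy-tailed data and for spectral kernels. Most of their bounds require a margin. The exception, in their Appendix~A, concerns a keyword model in which
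\begin{equation}\label{eq:keyword}
P[x_i\ne0]\le Ci^{-\alpha},\qquad \alpha>1 .
\end{equation}
Under (\ref{eq:keyword}), ordinary hyperplanes have annealed entropy $O(\ell^{1/\alpha}\ln\ell)$, and so they can be learned by Empirical Risk Minimization (ERM). The reason is that most of the sample lies in a subspace of small dimension.

Is this the \emph{only} way in which a distribution can make hyperplanes easy to learn? There are grounds for doubt. For general classes, a learner that knows the distribution can succeed even though the annealed entropy is linear~\cite{BI}, and it can need far fewer labels than a learner that does not~\cite{GPS}. Moreover, data may lie very close to a subspace, or on a curve, or in a hierarchy of tight clusters, without giving mass to any proper subspace. We will show that no such structure improves the minimax risk by more than a constant factor.

\subsection{Summary of our main results}

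Let $P$ be a probability measure on a real separable Hilbert space $\HH$, with $P(\{0\})=0$. We consider hyperplanes through the origin. Affine hyperplanes are covered by replacing $x$ with $(x,1)$. We call $P$ \emph{atomless} if every line through the origin has measure zero; for affine hyperplanes this is the usual notion.

\begin{definition}[Effective Frequencies]
For $k=0,1,2,\dots$, let $m(k)$ be the supremum of $P(V)$ over linear subspaces $V$ of dimension at most $k$, and let $\hat m$ be the least concave majorant of $m$. The effective frequencies and the residual mass of $P$ are
$$
p_i=\hat m(i)-\hat m(i-1)\quad(i\ge1),\qquad p_\infty=1-\sum_{i\ge1}p_i .
$$
\end{definition}

If each document consists of a single keyword, so that $P$ is carried by an orthonormal set, then the $p_i$ are the keyword probabilities in decreasing order. If $P$ has a density on $\R^d$, then $p_1=\dots=p_d=1/d$. If $P$ is an infinite-dimensional Gaussian, then $p_\infty=1$, however fast its eigenvalues decay.

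Let $\Risk(P,\ell)$ be the minimax expected risk when $\ell$ points drawn from $P$ are labeled by an unknown hyperplane. Let $\Exc(P,\ell)$ be the minimax expected excess risk over the best hyperplane when the conditional law of the label is arbitrary. In both cases the learner knows $P$ and may output any classifier. (See Section~\ref{sec:background} for details.) Throughout, $c$ and $C$ denote positive constants, which are absolute in the theorems.

Our first main result concerns noise-free labels.

\begin{theorem}[Noise-Free Labels]\label{thm:free}
Let $r(\ell)=p_\infty+\sum_{i}\min(p_i,1/\ell)$. For every atomless $P$ and every $\ell\ge1$,
$$
c\,r(\ell)\le\Risk(P,\ell)\le r(\ell).
$$
For every $P$, with or without atoms,
\begin{equation}\label{eq:atoms}
\frac14\Big(p_\infty+\sum_{i:\,p_i\le1/(32\ell)}p_i\Big)\le\Risk(P,\ell)\le r(\ell).
\end{equation}
The upper bound is attained by the maximum margin classifier.
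\end{theorem}

With atoms, the frequencies do not determine the order of $\Risk$. The uniform distribution on a basis of $\R^d$ has the same frequencies as a Gaussian, but its risk decays exponentially in $\ell/d$. The two sides of (\ref{eq:atoms}) do have the same order for power laws. Our second main result, for noisy labels, has no exceptions.

\begin{theorem}[Noisy Labels]\label{thm:noisy}
Let $a(\ell)=p_\infty+\sum_i\min(p_i,\sqrt{p_i/\ell})$. For every $P$ and every $\ell\ge1$,
$$
\frac{a(\ell)}{23}\le\Exc(P,\ell)\le C\,a(\ell).
$$
The upper bound is attained by ERM.
\end{theorem}

These theorems answer the question above. Recall that the annealed entropy $H_{ann}(\ell)$ is the logarithm of the expected number of ways in which hyperplanes split a sample of size $\ell$.

\begin{corollary}[Learnable Distributions]\label{cor:char}
For every $P$, we have $H_{ann}(\ell)/\ell\to\ln(1+p_\infty)$, and the following are equivalent:
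(a) $\Risk(P,\ell)\to0$;
(b) $\Exc(P,\ell)\to0$;
(c) $H_{ann}(\ell)=o(\ell)$;
(d) $p_\infty=0$;
(e) in some orthonormal basis, almost every data point has finitely many nonzero coordinates.
\end{corollary}

\begin{corollary}[Heavy-Tailed Data]\label{cor:power}
For every $P$ and every $\alpha>1$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Risk(P,\ell)=O(\ell^{-(\alpha-1)/\alpha})$;
\item[(ii)] $p_\infty=0$ and $p_i=O(i^{-\alpha})$;
\item[(iii)] $P[x\notin\spn(e_1,\dots,e_k)]=O(k^{1-\alpha})$ for some orthonormal sequence $(e_i)$.
\end{itemize}
When they hold, $\Exc(P,\ell)$ is $O(\ell^{-(\alpha-1)/\alpha})$ if $\alpha<2$, $O(\ell^{-1/2}\ln\ell)$ if $\alpha=2$, and $O(\ell^{-1/2})$ if $\alpha>2$. All of these orders are exact if $p_\infty=0$ and $p_i=\Theta(i^{-\alpha})$. This is the case for independent keywords whose probabilities are $\Theta(i^{-\alpha})$ and at most $1/2$.
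\end{corollary}

The model (\ref{eq:keyword}) satisfies (iii). For $\alpha\ne2$, expected excess risk $\epsilon$ is therefore reached with $O(\epsilon^{-\max(2,\,\alpha/(\alpha-1))})$ samples, and the exponent is optimal. When the best risk is of constant order, the bound of~\cite[Theorem~8]{MN} has exponent $2\alpha/(\alpha-1)$.

\subsection{Summary of our main technical contribution}

The hardest step is the lower bound of Theorem~\ref{thm:free} when the sample is much larger than the dimension. Its simplest case is of independent interest.

\begin{theorem}[Risk; Lower Bound; General Position]\label{thm:general}
Let $P$ be a distribution on $\R^d$ under which every affine hyperplane has measure zero, and let $\ell\ge d$. Let the target be the hyperplane through $d$ hidden independent points from $P$, with the origin on its positive side. Given $\ell$ further points from $P$ and their labels, every learner has risk greater than $d/(200\,\ell)$ with probability at least $1-2^{-d/2}$.
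\end{theorem}

A lower bound of this order was proved by Long~\cite{Long} for the uniform distribution on the sphere, and by Balcan and Long~\cite{BL} for log-concave distributions. Their method compares the at most $(e\ell/d)^d$ answers that a learner can give with a packing of $(c/\epsilon)^d$ targets, obtained from a volume estimate. The corresponding estimate fails for general $P$. On the moment curve, for example, a single answer is within $\epsilon$ of our random target with probability about $\epsilon^{d/2}$, rather than $\epsilon^d$.

We get around this by revealing half of the hidden points. The target is a vertex of an arrangement in parameter space, and the learner's answer orients the $d$ edges at that vertex. At least half of them point up, or at least half point down, so the target is a local extremum on a flat of dimension $\lceil d/2\rceil$. On that flat, local extrema near a given answer have probability $(C\epsilon)^{\lceil d/2\rceil}$, and the learner has only $(C\ell/d)^{\lceil d/2\rceil}$ answers. The exponents now agree, and guessing which half to reveal costs only a factor $2^d$.

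\subsection{Outline of the paper}

Section~\ref{sec:background} fixes definitions and divides an arbitrary distribution into layers. Section~\ref{sec:random} carries out the argument just described. Section~\ref{sec:noisy} treats noisy labels, and Section~\ref{sec:free} treats noise-free labels and the corollaries. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain a discussion of related work and a conclusion.

\section{Background and preliminaries}\label{sec:background}

For $w\in\HH$, let $h_w(x)=1$ if $\ip wx>0$ and $h_w(x)=-1$ otherwise. Let $\Lambda$ consist of those $h_w$ for which $P[\ip wx=0]=0$. A \emph{learner} is a measurable rule that takes $\ell$ labeled points and an independent random seed and returns a classifier $\hat u:\HH\to\{\pm1\}$. We set
$$
\Risk(P,\ell)=\inf_{\hat u}\sup_{h\in\Lambda}\E\,P[\hat u\ne h],\qquad
\Exc(P,\ell)=\inf_{\hat u}\sup_{(X,Y)}\Big(\E R(\hat u)-\inf_{h\in\Lambda}R(h)\Big).
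$$
In the first expression the sample is drawn i.i.d.\ from $P$ and labeled by $h$. In the second it consists of independent copies of $(X,Y)$, the supremum is over all laws with $X\sim P$, and $R(u)=\Pr[u(X)\ne Y]$.

Changing the target on a set of measure $\delta$ changes a learner's expected risk by at most $(\ell+1)\delta$. Thus $\Lambda$ may be replaced by its closure $\bar\Lambda$ in $L^1(P)$ in both definitions. In the affine case $\bar\Lambda$ contains every halfspace, as one sees by moving the threshold slightly.

From now on, \emph{subspace} means finite-dimensional linear subspace. The next two lemmas are standard in form, and we include their proofs.

\begin{lemma}[Components]\label{lem:comp}
Every probability measure $Q$ on $\HH\setminus\{0\}$ is a countable mixture $Q=q_\infty Q_\infty+\sum_\beta q_\beta Q_\beta$, where $Q_\infty$ vanishes on all subspaces, and $Q_\beta$ is carried by a subspace $F_\beta$ and vanishes on its proper subspaces. In particular, $Q(W)=\sum_{\beta:F_\beta\subseteq W}q_\beta$ for every subspace $W$.
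\end{lemma}

\begin{proof}
If a finite measure vanishes on all subspaces of dimension less than $k$, then distinct $k$-dimensional subspaces meet in null sets, so only countably many of them have positive measure. Split off the restrictions to these subspaces. Do this for $k=1,2,\dots$ in turn, and let $q_\infty Q_\infty$ be what remains.
\end{proof}

For $Q=P$ we have $q_\infty=1-\lim m(k)=p_\infty$. Also, the supremum defining $m(k)$ is attained. To see this, take a maximizing sequence $W_n$, and pass to a subsequence along which each statement $F_\beta\subseteq W_n$ is eventually true or eventually false. The $F_\beta$ of the first kind span a subspace of dimension at most $k$ and measure $m(k)$.

\begin{lemma}[Nested Subspaces]\label{lem:nested}
For $\lambda>0$, let $V(\lambda)$ be a subspace of largest dimension among those maximizing $P(V)-\lambda\dim V$. Then $V(\lambda)\subseteq V(\lambda')$ for $\lambda'<\lambda$,
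$$
\dim V(\lambda)=\#\{i:p_i\ge\lambda\},\qquad P(V(\lambda))=\sum_{i:\,p_i\ge\lambda}p_i,
$$
and $P\big((V(\lambda)+W)\setminus V(\lambda)\big)\le\lambda\dim W$ for every subspace $W$.
\end{lemma}

\begin{proof}
The last claim follows by comparing $V(\lambda)$ with $V(\lambda)+W$. For $V=V(\lambda)$ and $V'=V(\lambda')$,
$$
P(V+V')-P(V')\ge P(V)-P(V\cap V')\ge\lambda\big(\dim V-\dim(V\cap V')\big).
$$
The last difference of dimensions equals $\dim(V+V')-\dim V'$, so the optimality of $V'$ forces $V\subseteq V'$.

Let $k=\dim V(\lambda)$. It is the largest maximizer of $m(i)-\lambda i$. Since $m$ is bounded, it also maximizes $m(i)-\lambda' i$ for some $\lambda'<\lambda$. The lines of slopes $\lambda$ and $\lambda'$ through $(k,m(k))$ therefore both lie above $\hat m$. Hence $\hat m(k)=m(k)$, $p_i\ge\lambda$ for $i\le k$, and $p_i\le\lambda'$ for $i>k$.
\end{proof}

We will use the following notation throughout. Given $\ell$, choose the integer $J$ with
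$$
16\ell\le2^J<32\ell .
$$
Put $V_j=V(2^{-j})$ for $-1\le j\le J$, so that $V_{-1}=\{0\}$. The \emph{layers} are $L_j=V_j\setminus V_{j-1}$ for $0\le j\le J$, together with $L_{J+1}=\HH\setminus V_J$. Let $m_j=P(L_j)$, and let $P_j$ be $P$ conditioned on $L_j$. Layers of measure zero are ignored. For $j\le J$, let $k_j=\dim V_j-\dim V_{j-1}$. By Lemma~\ref{lem:nested}, $k_j$ is the number and $m_j$ is the sum of the frequencies in $[2^{-j},2^{1-j})$. Thus
\begin{equation}\label{eq:mass}
2^{-j}k_j\le m_j\le2^{1-j}k_j\quad(j\le J),\qquad m_{J+1}=p_\infty+\sum_{i:\,p_i<2^{-J}}p_i .
\end{equation}
Moreover, for all $j\le J+1$ and all subspaces $W$,
\begin{equation}\label{eq:spread}
P_j(V_{j-1}+W)\le\frac{\dim W}{2^{j-1}m_j}.
\end{equation}

Finally, we record four known results.
\begin{itemize}
\item[(F1)] On an affine space of dimension $t$, any $n$ affine functions have at most $\sum_{i\le t}\binom ni$ sign patterns without zeros. This is the classical bound on the cells of an arrangement.
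\item[(F2)] If a class of $\pm1$-valued functions has VC dimension at most $D\ge1$ on $x_1,\dots,x_n$, and the $\epsilon_i$ are independent fair signs, then $\E\sup_h|\sum_i\epsilon_ih(x_i)|\le C\sqrt{Dn}$. See~\cite[Chapter~13]{BLM}.
\item[(F3)] If a probability measure on $\R^n\setminus\{0\}$ gives each proper nonzero subspace $W$ measure less than $\dim W/n$, then there is an invertible $T$ such that $v=Tx/\|Tx\|$ satisfies $\E\,vv^{\top}=I/n$. See~\cite{BLYZ}, and~\cite{Forster} for finite sets in general position.
\item[(F4)] If unit vectors $v_i\in\R^n$ and weights $c_i>0$ satisfy $\sum_{i\le N}c_iv_iv_i^\top\preceq I$, then for a standard Gaussian vector $g$ and measurable $f_i\ge0$,
$$
\E\prod_if_i(\ip g{v_i})^{c_i}\le\prod_i\big(\E f_i(\ip g{v_i})\big)^{c_i}.
$$
This is Ball's form of the Brascamp--Lieb inequality~\cite{Ball}, applied to $f_i$ times the Gaussian density, after completing the sum to $I$ with terms for which $f_i=1$.
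\end{itemize}

\section{Hyperplanes through random data points}\label{sec:random}

This section contains our main technical result, Lemma~\ref{lem:key}. We prove it in Section~\ref{sec:key}, in the generality needed later, and we deduce Theorem~\ref{thm:general} in Section~\ref{sec:general}.

\subsection{Bound on the probability of locating a random hyperplane}\label{sec:key}

Let $A\subseteq\HH$ be an affine space of dimension $s\ge1$, to be thought of as a family of weight vectors. We call $B=(x_1,\dots,x_s)$ \emph{regular} if exactly one $w\in A$ satisfies $\ip w{x_i}=0$ for all $i$, and we denote this vector by $w_B$.

\begin{lemma}[Locating a Random Hyperplane]\label{lem:key}
Let $Q$ be a probability measure on $\HH$, let $0<\rho\le1/2$, and let $t=\lceil s/2\rceil$. Fix points $z_1,\dots,z_n$, and fix a classifier $u_y$ for each $y\in\{\pm1\}^n$. Let $\mathcal B$ be the set of regular $B$ for which some $y$ satisfies
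$$
y_i\ip{w_B}{z_i}>0\ \text{ for all } i\le n,\qquad Q\{x:u_y(x)\ip{w_B}x\le0\}\le\rho .
$$
Then
$$
Q^{s}(\mathcal B)\le2^s(4\rho)^t\sum_{i\le t}\binom ni .
$$
\end{lemma}

\begin{proof}
If $B$ is regular, the functions $w\mapsto\ip w{x_i}$ are affine coordinates on $A$. Hence every affine function $\phi$ on $A$ has a unique expansion
\begin{equation}\label{eq:expand}
\phi(w)-\phi(w_B)=\sum_{i=1}^s\mu_i(B)\ip w{x_i}\qquad(w\in A).
\end{equation}
For fixed $B$, the set of $\phi$ for which some $\mu_i(B)$ vanishes is Lebesgue null. By Fubini's theorem, we may fix $\phi$ so that all $\mu_i(B)$ are nonzero for $Q^s$-almost every regular $B$.

Let $B\in\mathcal B$ be such a tuple, with witness $y$. At least $t$ of the numbers $\mu_i(B)u_y(x_i)$ have the same sign. Thus there are a set $I\subseteq\{1,\dots,s\}$ of size $t$ and a sign $\sigma$ such that
\begin{equation}\label{eq:sign}
\sigma\mu_i(B)u_y(x_i)>0\qquad(i\in I).
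\end{equation}
There are $2\binom st\le2^s$ pairs $(I,\sigma)$. Fix one, and fix the points $x_i$ with $i\notin I$. If these points extend to a regular tuple, then
$$
F=\{w\in A:\ip w{x_i}=0\text{ for }i\notin I\}
$$
has dimension $t$, and it contains $w_B$ for every regular extension $B$. By (F1), at most $\sum_{i\le t}\binom ni$ patterns $y$ can occur as witnesses. Fix one of these too, and write $u=u_y$.

Let $G$ be the set of tuples $(x_i)_{i\in I}$ for which $B$ is regular, (\ref{eq:sign}) holds, and $Q\{x:u(x)\ip{w_B}x\le0\}\le\rho$. This set is invariant under permutations of the $t$ entries. It remains to show that $Q^t(G)\le(4\rho)^t$.

Draw $N=\lceil t/\rho\rceil$ independent points $\xi_1,\dots,\xi_N$ from $Q$. Call a set $S$ of $t$ indices \emph{clean} if $(\xi_i)_{i\in S}\in G$ and the corresponding vector $w_S\in F$ satisfies $u(\xi_i)\ip{w_S}{\xi_i}>0$ for all $i\notin S$. We claim that at most one set is clean. Suppose that $S\ne S'$ both are, and evaluate the expansion (\ref{eq:expand}) belonging to $S$ at $w_{S'}$. The terms of the fixed points vanish because $w_{S'}\in F$, and those indexed by $S\cap S'$ vanish as well. Writing $\mu_i$ for the coefficient of $\xi_i$, we obtain
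$$
\sigma\big(\phi(w_{S'})-\phi(w_S)\big)=\sum_{i\in S\setminus S'}\big[\sigma\mu_iu(\xi_i)\big]\big[u(\xi_i)\ip{w_{S'}}{\xi_i}\big]>0 .
$$
Exchanging $S$ and $S'$ gives the opposite inequality, which proves the claim.

The expected number of clean sets is therefore at most one, so
$$
\binom Nt\,Q^t(G)\,(1-\rho)^{N-t}\le1 .
$$
Now $\binom Nt\ge(N/t)^t\ge\rho^{-t}$ and $(1-\rho)^{N-t}\ge(1-\rho)^{t/\rho}\ge4^{-t}$. Hence $Q^t(G)\le(4\rho)^t$.
\end{proof}

\subsection{Learning with data in general position: proof of Theorem~\ref{thm:general}}\label{sec:general}

\begin{proof}
Replace $x$ with $(x,1)$, and let $A$ consist of the vectors in $\R^{d+1}$ with last coordinate $1$. Almost surely the $d$ hidden points form a regular tuple $B$, the target is $h_{w_B}$, and no sample point lies on the target hyperplane. Condition on the unlabeled sample and on the seed, and let $u_y$ be the learner's output on the labels $y$. Apply Lemma~\ref{lem:key} with $Q=P$, $s=d$, $n=\ell$ and $\rho=d/(200\ell)$. Since $d\le2t$, the probability that the risk is at most $\rho$ is bounded by
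$$
2^d(4\rho)^t\Big(\frac{e\ell}t\Big)^t\le\Big(\frac{16e\rho\ell}{t}\Big)^t\le\Big(\frac{32e}{200}\Big)^t\le2^{-d/2}.
$$
\end{proof}

\section{Hyperplanes with noisy labels}\label{sec:noisy}

In this section, we show that each layer is as hard as a collection of unrelated keywords. Section~\ref{sec:corr} constructs a random hyperplane for a single layer, and Section~\ref{sec:layers} combines the layers. Theorem~\ref{thm:noisy} follows in Section~\ref{sec:noisyproof}.

\subsection{Bound on the correlation with a random hyperplane}\label{sec:corr}

\begin{lemma}[Correlation; Upper Bound]\label{lem:corr}
Let $\kappa>0$, and let $Q$ be a probability measure on $\HH$ with $Q(W)\le\dim W/\kappa$ for every subspace $W$. There is a random $w\in\HH$ such that $Q[\ip wx=0]=0$ almost surely and, for every classifier $u$ and every $\tau\in\R$,
$$
\E\exp\Big(\tau\int u\,h_w\,dQ\Big)\le e^{\tau^2/\kappa}.
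$$
\end{lemma}

\begin{proof}
We first pass to dimension $n=\lceil\kappa\rceil$. Let $\Gamma x=(\ip{\gamma_1}x,\dots,\ip{\gamma_n}x)$, where the $\gamma_i$ are independent nondegenerate Gaussian vectors in $\HH$. Decompose $Q$ as in Lemma~\ref{lem:comp}. Almost surely, $\dim\Gamma F=\min(n,\dim F)$ for every finite sum $F$ of the $F_\beta$.

A sample of $\min(n,\dim F_\beta)$ points from $Q_\beta$ is almost surely linearly independent, and so is its image under $\Gamma$. By Fubini's theorem, for almost every $\Gamma$ the image of $Q_\beta$ vanishes on the proper subspaces of $\Gamma F_\beta$. In the same way, the image of $Q_\infty$ vanishes on the proper subspaces of $\R^n$.

Fix a $\Gamma$ with all these properties. A proper subspace $W\subset\R^n$ receives mass only from those $\beta$ with $\Gamma F_\beta\subseteq W$, and any finitely many such $F_\beta$ span a subspace of dimension at most $\dim W$. Thus $Q[\Gamma x\in W]\le\dim W/\kappa$. In particular, $\Gamma x\ne0$ for almost every $x$.

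Mix the law of $\Gamma x$, with weight $3\kappa/(4n)$, and the standard Gaussian measure, with the remaining weight. The mixture satisfies the hypothesis of (F3). With the resulting $T$, the unit vector $v(x)=T\Gamma x/\|T\Gamma x\|$ satisfies
$$
\int v(x)v(x)^\top dQ\preceq\frac4{3\kappa}I .
$$
Let $g$ be a standard Gaussian vector in $\R^n$, and define $w$ by $\ip wx=\ip g{T\Gamma x}$. Then $Q[\ip wx=0]=0$ almost surely.

Let $x_1,x_2,\dots$ be i.i.d.\ from $Q$. Almost surely, for all large $N$, the vectors $v(x_1),\dots,v(x_N)$ with weights $c_i=\kappa/(2N)$ satisfy the hypothesis of (F4). Taking $f_i(y)=\exp(2\tau u(x_i)\sgn(y)/\kappa)$ gives
$$
\E_g\exp\Big(\frac\tau N\sum_{i\le N}u(x_i)h_w(x_i)\Big)\le\cosh(2\tau/\kappa)^{\kappa/2}\le e^{\tau^2/\kappa}.
$$
The lemma follows from the law of large numbers and bounded convergence.
\end{proof}

\subsection{Bound on the error within each layer}\label{sec:layers}

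\begin{lemma}[Error in a Layer; Lower Bound]\label{lem:layers}
Let $\theta_0,\dots,\theta_{J+1}\in[0,1]$. There is a random $h\in\bar\Lambda$ with the following property. Suppose that the label of each sample point $x\in L_j$ equals $h(x)$ with probability $(1+\theta_j)/2$, independently. Then every learner satisfies $\E\,P_j[\hat u\ne h]\ge1/4$ for each $j$ such that $32\,\ell\,\theta_j^2\le2^j$.
\end{lemma}

\begin{proof}
By (\ref{eq:spread}), the orthogonal projection of $P_j$ onto $V_{j-1}^\perp$ satisfies the hypothesis of Lemma~\ref{lem:corr} in that space, with $\kappa_j=2^{j-1}m_j$. Let $w_j\in V_{j-1}^\perp$ be independent vectors given by that lemma, and let $h=h_{w_j}$ on $L_j$.

For $x\in L_j$ we have $\ip{w_i}x=0$ whenever $i>j$. So for almost every such $x$, the polynomial $b\mapsto\ip{\sum_ib^iw_i}x$ has leading coefficient $\ip{w_j}x\ne0$. It follows that $\sum_ib^iw_i$ defines a member of $\Lambda$ for almost every $b$, and that these classifiers converge to $h$ as $b\to\infty$. Thus $h\in\bar\Lambda$.

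Fix $j$ with $32\ell\theta_j^2\le2^j$. Compare the true joint law of the vectors, the sample and the seed with a reference law, in which the labels of sample points in $L_j$ are replaced by fair coins. The relative entropy of a coin of bias $(1+\theta)/2$ with respect to a fair coin is at most $\theta^2$. Hence the relative entropy of the true law with respect to the reference law is at most $\ell m_j\theta_j^2\le\kappa_j/16$.

Under the reference law $\hat u$ is independent of $w_j$, so Lemma~\ref{lem:corr} applies to it. By the variational formula for relative entropy, under the true law we have
$$
\tau\,\E\int\hat u\,h\,dP_j\le\frac{\kappa_j}{16}+\frac{\tau^2}{\kappa_j}.
$$
Taking $\tau=\kappa_j/4$ gives $\E\int\hat uh\,dP_j\le1/2$, which is the claim.
\end{proof}

\subsection{Learning with noisy labels: proof of Theorem~\ref{thm:noisy}}\label{sec:noisyproof}

\begin{proof}
Put $a'=m_{J+1}+\sum_{i:\,p_i\ge2^{-J}}\sqrt{p_i/\ell}$. By (\ref{eq:mass}) and the choice of $J$, we have $a(\ell)\le a'\le\sqrt{32}\,a(\ell)$.

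For the lower bound, apply Lemma~\ref{lem:layers} with $\theta_j=\sqrt{2^j/(32\ell)}$ for $j\le J$ and $\theta_{J+1}=1$. Its condition holds in every layer. Since $h\in\bar\Lambda$, the excess risk is at least $R(\hat u)-R(h)=\sum_j\theta_jm_jP_j[\hat u\ne h]$. A frequency $p_i$ in layer $j\le J$ satisfies $2^{j/2}p_i\ge\sqrt{p_i}$. Therefore
$$
\Exc(P,\ell)\ge\frac14\sum_j\theta_jm_j\ge\frac{a'}{4\sqrt{32}}\ge\frac{a(\ell)}{23}.
$$

For the upper bound, we may run ERM over a countable dense set of vectors $w$, since these approximate every member of $\Lambda$ in $L^1(P)$. By symmetrization, its expected excess risk is at most $(C/\ell)\,\E\sup_w|\sum_{i\le\ell}\epsilon_ih_w(x_i)|$. We split this sum according to the layers. The last layer contributes at most $Cm_{J+1}$ to the bound. On $L_j$ with $j\le J$, hyperplanes have VC dimension at most $K_j=k_0+\dots+k_j$. By (F2), Jensen's inequality and (\ref{eq:mass}), this layer contributes at most $C\sqrt{K_jm_j/\ell}\le C\sqrt{2/\ell}\;K_j2^{-j/2}$. Finally,
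$$
\sum_{j\le J}K_j2^{-j/2}\le4\sum_{j\le J}k_j2^{-j/2}\le4\sum_{i:\,p_i\ge2^{-J}}\sqrt{p_i},
$$
so the total is at most $Ca'$.
\end{proof}

\section{Hyperplanes with noise-free labels}\label{sec:free}

To prove Theorem~\ref{thm:free}, we pass the target through random points from all layers at once. Without general position, the span of these points may have positive measure, and then the target does not belong to $\Lambda$. In Section~\ref{sec:tuples} we show that this can be avoided at a cost that Lemma~\ref{lem:key} absorbs. We prove the theorem in Section~\ref{sec:freeproof} and the corollaries in Section~\ref{sec:cors}.

\subsection{Bound on the probability of a nondegenerate span}\label{sec:tuples}

\begin{lemma}[Nondegenerate Tuples]\label{lem:tuples}
Let $U\subset V$ be subspaces with $k=\dim V-\dim U\ge1$, and let $s=\lceil k/8\rceil$. Let $Q$ be an atomless probability measure on $V$ with $Q(U+W)\le2\dim W/k$ for every subspace $W$. Then there is a random tuple $(x_1,\dots,x_s)$, whose law is at most $2^sQ^s$, such that
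\begin{itemize}
\item[(i)] the $x_i$ are almost surely linearly independent modulo $U$;
\item[(ii)] for each fixed $z\ne0$, almost surely $z\notin\spn(x_1,\dots,x_s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Decompose $Q$ as in Lemma~\ref{lem:comp}. Here $q_\infty=0$, and $\dim F_\beta\ge2$ for all $\beta$. We generate a point of $Q$ by drawing an index $\beta$ and then a point of $Q_\beta$. Call $(\beta_1,\dots,\beta_b)$ \emph{good} if independent points $x_i\sim Q_{\beta_i}$ satisfy (i) and (ii). The empty sequence is good. We will show that a good sequence of length $b<s$ remains good with probability at least $1/2$ when a random index is appended. The lemma then follows by conditioning $s$ independent indices to be good.

Let $W=\spn(x_1,\dots,x_b)$, and let $W'$ be an independent copy of $W$ with the same indices. By induction on the number of arguments, a multilinear form that is not identically zero on a product of spaces $F_\beta$ is almost surely nonzero at independent points of the corresponding $Q_\beta$. Applying this to minors, we see that the rank of these random points together with any fixed vectors is almost surely constant. So for each $\beta$ the event
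\begin{equation}\label{eq:trap}
F_\beta\subseteq U+W+W'
\end{equation}
has probability $0$ or $1$. The indices for which it has probability $1$ have total weight at most $\E\,Q(U+W+W')\le4b/k<1/2$.

Let $\beta$ be any other index, and let $x\sim Q_\beta$. Almost surely $F_\beta\not\subseteq U+W$, so $x\notin U+W$. This proves (i).

Suppose that (ii) fails, so that some fixed $z\ne0$ lies in $W+\R x$ with positive probability. Since $z\notin W$ almost surely, we have $x\in W+\R z$ with positive probability, and hence $F_\beta\subseteq W+\R z$ with positive probability. By independence, with positive probability both $F_\beta\cap W$ and $F_\beta\cap W'$ have codimension at most one in $F_\beta$. As $\dim F_\beta\ge2$, we can then choose a nonzero vector in $F_\beta\cap W$, depending on $W$ alone. Almost surely it lies outside $W'$, by (ii) for $W'$. Thus $F_\beta\subseteq W+W'$ with positive probability, whereas (\ref{eq:trap}) has probability $0$. This contradiction proves (ii).
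\end{proof}

\subsection{Learning with noise-free labels: proof of Theorem~\ref{thm:free}}\label{sec:freeproof}

\begin{proof}
\emph{The upper bound.} We use the leave-one-out argument of Vapnik and Chervonenkis~\cite[Chapter~10]{Vapnik}. On $\ell+1$ labeled points, let $w$ minimize $\|w\|$ subject to $y_i\ip w{x_i}\ge1$. Then $w$ is a nonnegative combination of the vectors $y_ix_i$ whose constraints are tight. By Carath\'eodory's theorem, we can take the vectors used to be linearly independent. Omitting any other point leaves $w$ unchanged, and that point is classified correctly. So the expected risk with $\ell$ points is at most $\E\dim\spn(x_1,\dots,x_{\ell+1})/(\ell+1)$. For any subspace $V$, this is at most $\dim V/\ell+1-P(V)$. For $V=V(1/\ell)$, the last expression equals $r(\ell)$ by Lemma~\ref{lem:nested}.

\medskip\noindent\emph{The last layer.} Lemma~\ref{lem:layers} with all $\theta_j=1$ gives
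\begin{equation}\label{eq:top}
\Risk(P,\ell)\ge m_{J+1}/4,
\end{equation}
which proves (\ref{eq:atoms}). For the rest of the proof, $P$ is atomless.

\medskip\noindent\emph{The random target.} Consider $j\le J$ with $k_j\ge1$. By (\ref{eq:mass}) and (\ref{eq:spread}), Lemma~\ref{lem:tuples} applies with $U=V_{j-1}$, $V=V_j$ and $Q=P_j$. It gives a tuple $B_j$ of $s_j=\lceil k_j/8\rceil$ points. Draw also $k_j-s_j$ standard Gaussian vectors $g_{ji}$ in $V_j$, and finally a nondegenerate Gaussian vector $\gamma$ in $V_J^\perp$. All these choices are independent. Almost surely, $B_j$ and the $g_{ji}$ form a basis of $V_j$ modulo $V_{j-1}$. So there is a unique $w\in\HH$ whose projection onto $V_J^\perp$ is $\gamma$ and which satisfies, for all $j$ and $i$,
\begin{equation}\label{eq:target}
\ip wx=0\quad(x\in B_j),\qquad\ip w{g_{ji}}=1 .
\end{equation}
The restriction of $\ip w\cdot$ to $V_j$ depends only on the choices made for the layers up to $j$.

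We claim that $\ip wz\ne0$ almost surely for each fixed $z\ne0$. For $z\in V_j$ we use induction on $j$. Condition on $B_j$, and let $W$ be its span; almost surely $z\notin W$. If $z\in V_{j-1}+W$, then $z$ is congruent modulo $W$ to a nonzero $v\in V_{j-1}$, and $\ip wz=\ip wv\ne0$ almost surely by induction. Otherwise, $z$ is congruent modulo $W$ to $v+\sum_ib_ig_{ji}/\|g_{ji}\|$, where $v\in V_{j-1}$ and the $b_i$ are not all zero. Both $v$ and the $b_i$ depend only on $B_j$ and the directions of the $g_{ji}$. The norms $\|g_{ji}\|$ have densities and are independent of each other and of everything else, so $\ip wz=\ip wv+\sum_ib_i/\|g_{ji}\|$ is almost surely nonzero. For $z\notin V_J$, the claim holds because of the independent Gaussian term $\ip\gamma z$. By Fubini's theorem, $h_w\in\Lambda$ almost surely.

\medskip\noindent\emph{The error in one layer.} Fix $j\le J$ with $k_j\ge1$. Write $s=s_j$ and $t=\lceil s/2\rceil$, so that $k_j/16\le t\le k_j$, and put
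$$
M_j=1-P(V_{j-1})=\sum_{i=j}^{J+1}m_i,\qquad\rho_j=\frac{k_j}{6400\cdot2^JM_j}.
$$
By (\ref{eq:mass}), $2^JM_j\ge k_j$, so $\rho_j\le1/2$.

Condition on the unlabeled sample, on the seed, and on all the choices above except $B_j$. Dropping the equations for $B_j$ from (\ref{eq:target}) leaves an affine space $A$ of dimension $s$. Almost surely $B_j$ is regular for $A$, $w=w_{B_j}$, and no sample point lies on the target hyperplane. All members of $A$ agree on $V_{j-1}$. Hence the learner's output is a function of the labels of the $n$ sample points outside $V_{j-1}$. The law of $B_j$ is at most $2^sP_j^s$, so Lemma~\ref{lem:key} with $Q=P_j$ bounds the conditional probability that $P_j[\hat u\ne h_w]\le\rho_j$ by $4^s(4\rho_j)^t\sum_{i\le t}\binom ni$.

Now $n$ is binomial with mean $\ell M_j\le2^JM_j$, and $2^JM_j\ge t$. Therefore
$$
\E\sum_{i\le t}\binom ni\le\sum_{i\le t}\frac{(2^JM_j)^i}{i!}\le\Big(\frac{e\,2^JM_j}{t}\Big)^t .
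$$
Since $s\le2t$, the unconditional probability is at most $(64e\rho_j2^JM_j/t)^t\le(1024e/6400)^t\le1/2$. We conclude that $\E\,P_j[\hat u\ne h_w]\ge\rho_j/2$.

\medskip\noindent\emph{Summing over the layers.} The same random target serves for all $j$, so
\begin{equation}\label{eq:sum}
\Risk(P,\ell)\ge\frac{2^{-J}}{12800}\sum_{j\le J,\ k_j\ge1}\frac{k_jm_j}{M_j}.
\end{equation}
Let $K=\sum_{j\le J}k_j$. By (\ref{eq:mass}),
$$
r(\ell)\le K/\ell+m_{J+1}\le32\cdot2^{-J}K+m_{J+1}.
$$
If $m_{J+1}\ge2^{-J}K$, then (\ref{eq:top}) finishes the proof. Otherwise, $r(\ell)\le33\cdot2^{-J}K$, and (\ref{eq:mass}) gives
$$
\sum_{j\le J,\ k_j\ge1}\frac{k_jM_j}{m_j}\le\sum_{j\le J}2^jM_j\le2\sum_{i\le J}2^im_i+2^{J+1}m_{J+1}\le6K .
$$
By the Cauchy--Schwarz inequality, the sum in (\ref{eq:sum}) is at least $K^2/(6K)=K/6$. Hence $\Risk(P,\ell)\ge c\,r(\ell)$.
\end{proof}

\subsection{Learning with sparse data: proofs of Corollaries~\ref{cor:char} and~\ref{cor:power}}\label{sec:cors}

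\begin{proof}[Proof of Corollary~\ref{cor:char}]
The sample points drawn from the component $Q_\infty$ of $P$ are almost surely linearly independent, so they can be labeled in all possible ways. This gives $H_{ann}(\ell)\ge\ell\ln(1+p_\infty)$. Conversely, as in~\cite{MN}, we can count separately the labelings of the points inside and outside a subspace $V$. By (F1),
$$
H_{ann}(\ell)\le\dim V\cdot\ln(\ell+1)+\ell\ln\big(2-P(V)\big).
$$
Letting $\ell\to\infty$ and then $P(V)\to1-p_\infty$ gives the limit, and with it the equivalence of (c) and (d).

Theorems~\ref{thm:free} and~\ref{thm:noisy} show that (a) and (b) each imply (d). They also give the converses, since $r(\ell)$ and $a(\ell)$ tend to $p_\infty$. If (d) holds, the union of the increasing subspaces $V(2^{-j})$ has full measure, and an orthonormal basis adapted to them gives (e). Finally, (e) implies $m(k)\to1$, which is (d).
\end{proof}

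\begin{proof}[Proof of Corollary~\ref{cor:power}]
Since $\Risk(P,\ell)\le\dim V/\ell+1-P(V)$ for every $V$, taking $k=\lceil\ell^{1/\alpha}\rceil$ shows that (iii) implies (i).

If (i) holds, then (\ref{eq:atoms}) gives $p_\infty=0$ and $\sum_{p_i<\lambda}p_i=O(\lambda^{1-1/\alpha})$. So $O(\lambda^{-1/\alpha})$ frequencies lie in $[\lambda,2\lambda)$. Summing over dyadic intervals, $O(\lambda^{-1/\alpha})$ frequencies are at least $\lambda$, which is (ii).

If (ii) holds, then $V(2^{-j})$ has dimension $O(2^{j/\alpha})$ and its complement has measure $O(2^{-j(1-1/\alpha)})$. An orthonormal sequence adapted to these subspaces gives (iii).

The orders of $\Exc$, and the exactness of all the orders when $p_i=\Theta(i^{-\alpha})$, follow by evaluating $a(\ell)$ and the two sides of (\ref{eq:atoms}).

Finally, consider independent keywords, with a constant feature appended. A union bound gives (iii), and hence (ii). The document consisting of keyword $i$ alone has probability at least $ci^{-\alpha}$, and a subspace of dimension $k$ contains at most $k$ such documents. So $m(k)\le1-c\sum_{i>k}i^{-\alpha}$. The right side is concave in $k$, and it therefore bounds $\hat m(k)$ as well. Thus $\sum_{i>k}p_i=\Omega(k^{1-\alpha})$. By (ii), the same holds for the sum over $k<i\le Dk$, where $D$ is a large constant. Since the frequencies are nonincreasing, $p_k=\Omega(k^{-\alpha})$.
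\end{proof}

\section{Discussion}\label{sec:discussion}

We now place our results and methods in the context of earlier work.
\begin{itemize}
\item
The closest results are the lower bounds of Long~\cite{Long} and of Balcan and Long~\cite{BL}, and the idea of counting the learner's possible answers is taken from there. To our knowledge, the order $d/\ell$ with an absolute constant was not known for all densities, nor was a matching pair of bounds known for distributions that charge subspaces.
\item
Ben-David, Lu and P\'al~\cite{BLP} conjectured that knowing the unlabeled distribution saves at most a constant factor, and they proved this for basic classes on the real line under continuous distributions. In the noise-free setting the general statement is false~\cite{GPS}. Theorems~\ref{thm:free} and~\ref{thm:noisy} establish its analogue for the minimax risk of hyperplanes in every dimension: for all distributions with noise, and for all atomless distributions without it.
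\item
Sabato, Srebro and Tishby~\cite{SST} gave a distribution-specific theory of \emph{margin} learning in terms of the covariance, with lower bounds for certain sub-Gaussian distributions. Effective frequencies, unlike the covariance, are invariant under invertible linear maps. Recent work on hyperplanes also includes sharp margin bounds~\cite{HK} and counts of dichotomies for low-dimensional data~\cite{HB}. For distributions on an orthonormal set, $a(\ell)$ is essentially the known $\ell_1$ error of the empirical distribution~\cite{BK}.
\item
Lemma~\ref{lem:key} borrows from proofs of the Upper Bound Theorem for polytopes. The use of a majority of rising or falling edges appears in Seidel's proof~\cite{Seidel}. The count of local minima is due to Clarkson~\cite{Clarkson}, and we derive it by the sampling method of Clarkson and Shor~\cite{CS}. Wagner and Welzl~\cite{WW} developed a continuous analogue. What we add is the restriction of the learner to the same flat, which turns these counts into a lower bound on the risk.
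\item
The subspaces $V(\lambda)$ form a Harder--Narasimhan filtration, or principal partition~\cite{Fujishige}. Lemma~\ref{lem:tuples} is a probabilistic relative of the Dilworth truncation~\cite{Lovasz}. Diakonikolas, Kane and Tzamos~\cite{DKT} decomposed distributions into parts that admit the normalization (F3) in order to design algorithms, whereas we use that normalization to construct hard targets. The change of measure in Lemma~\ref{lem:layers} is standard; see, \emph{e.g.},~\cite{RZ}.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

The keyword model turns out to be representative of all distributions on which hyperplanes can be learned without a margin. Concentration on subspaces is necessary as well as sufficient, and its extent determines the minimax rate up to constants. We have not determined the rate for noise-free labels on general distributions with atoms. There, (\ref{eq:atoms}) is sharp for power laws, but a general formula would need information beyond the effective frequencies.

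\end{document}
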